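# Minimax Classification from Exact Expectations: What Can Be Learned, and with How Many Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimax risk classifiers (MRCs) replace the family of rules used in conventional learning by the expectations of a feature mapping. Their guarantees are relative to the minimax risk obtained with exact expectations. This paper determines when that risk can be made small, for binary labels and features of arbitrary form and magnitude. A bounded number of features can replace a family of rules on noiseless data if and only if the family has finite star number. For distributions separable with margin $\gamma$ in dimension $d\ge4$, we determine the number of features needed for risk $\varepsilon$, up to a constant in the exponent and jointly in $d$, $\gamma$, and $\varepsilon$. In high dimensions this number is $d^{\Theta(1)}(1/\varepsilon)^{\Theta(1/\sqrt\gamma)}$. MRCs attain it, and no other method that uses the expectations of a fixed mapping does better, even with infinite precision. The lower bound follows from a Chebyshev-type extrapolation formula that holds exactly for every finite-dimensional space of functions.

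## 1 Introduction

Supervised classification needs an inductive bias, which is usually a family of classification rules. Mazuelas, Zanoni, and Pérez [1] proposed to place the bias in a feature mapping instead. Their minimax risk classifiers (MRCs) consider every distribution that fits the features' expectations, and choose the rule with least worst-case 0-1 loss. Earlier minimax techniques also fixed the instances' marginal [3, 4]. Without that constraint the uncertainty set can contain the true distribution, so the minimax value becomes a performance guarantee.

The finite-sample bounds in [1, 2] compare MRCs with the *smallest minimax risk*, the minimax value at the exact expectations. They do not say when this value is small. Universal consistency holds as the number of kernel features grows [2], but it does not say how many features a given problem needs. It has therefore remained open how far a feature mapping can take the place of a family of rules. Lower bounds for statistical queries [7, 8, 9] do not settle the question, because they assume bounded features and inexact expectations, and the smallest minimax risk involves neither restriction.

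This paper answers the question for arbitrary feature mappings. The main results are the following.

- A characterization of the families of rules that MRCs can learn with a bounded number of features. They are exactly the families with finite star number (Theorem 1 in Section 2, and Theorem 5 in Section 4).
- A proof that any mapping with too few components gives *exactly* the same expectations to two linearly separable distributions with conflicting labels (Theorem 3 and Corollary 1 in Section 3).
- The number of features needed for linear separators, up to a constant in the exponent. Up to a polynomial, MRCs are optimal for this problem among all methods that use the expectations of a fixed mapping (Theorems 2 and 4 in Section 3).

Related work is discussed after each result, and the proofs are in the appendices.

*Notation:* labels are $\mathcal Y=\{-1,+1\}$; $\mathbb I\{\cdot\}$ is the indicator function; $T_k$ is the Chebyshev polynomial of degree $k$; $\mathbb S^N$ is the unit sphere of $\mathbb R^{N+1}$; $\|\cdot\|$ is the Euclidean norm of a vector or the total variation norm of a signed measure; $\nu(v)$ is the integral of $v$ with respect to $\nu$; $\delta_y$ is the point mass at $y$; and $c,C$ are positive absolute constants that may change between occurrences.

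## 2 Minimax-risk classification from exact expectations

This section defines the number of features required by a classification problem, and then characterizes the families of rules for which that number is bounded.

### 2.1 Problem formulation and learning approaches

The instances' set $\mathcal X$ is finite, as in [1], or a Borel subset of $\mathbb R^d$, as in [2]. A rule $\mathrm h$ assigns label $y$ to instance $x$ with probability $\mathrm h(y|x)$. Its expected loss under a distribution $\mathrm p$ is $\ell(\mathrm h,\mathrm p)=\mathbb E_{\mathrm p}\{1-\mathrm h(y|x)\}$.

A feature mapping is a bounded Borel function $\Phi:\mathcal X\times\mathcal Y\to\mathbb R^m$ with $m\geq1$. No limit is placed on its bound, so every function is allowed when $\mathcal X$ is finite. The smallest minimax risk at $\mathrm p$ is
$$R_\Phi(\mathrm p)=\inf_{\mathrm h}\ \sup\{\ell(\mathrm h,\mathrm p'):\ \mathbb E_{\mathrm p'}\Phi=\mathbb E_{\mathrm p}\Phi\}.$$
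Interval estimates that contain $\mathbb E_{\mathrm p}\Phi$ can only increase the minimax value. Likewise, no risk bound that is computed from $\mathbb E_{\mathrm p}\Phi$ and valid for all distributions can be lower than $R_\Phi(\mathrm p)$.

For a set $\mathcal P$ of possible true distributions, we consider two worst-case risks:
$$R_{\rm MRC}(\Phi,\mathcal P)=\sup_{\mathrm p\in\mathcal P}R_\Phi(\mathrm p),\qquad R_{\rm any}(\Phi,\mathcal P)=\inf_{\mathcal A}\sup_{\mathrm p\in\mathcal P}\ell\big(\mathcal A(\mathbb E_{\mathrm p}\Phi),\mathrm p\big).$$
The infimum is over all maps $\mathcal A$ from $\mathbb R^m$ to rules. Such a method may depend on $\mathcal P$ and need not report any guarantee, so $R_{\rm any}\le R_{\rm MRC}$. We denote by $m_{\rm MRC}(\mathcal P,\varepsilon)$ and $m_{\rm any}(\mathcal P,\varepsilon)$ the least $m$ for which some mapping makes the corresponding risk at most $\varepsilon$.

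### 2.2 Families learnable by MRCs

Let $\mathcal F$ be a nonempty family of deterministic rules $f:\mathcal X\to\mathcal Y$. Its *star number* is the largest $s$ for which there are pairs $(x_1,y_1),\dots,(x_s,y_s)$ and rules $f_1,\dots,f_s\in\mathcal F$ with
$$f_i(x_j)\ne y_j\iff i=j.\tag{1}$$
Hanneke and Yang [5] introduced this number to describe active learning. They also require that some rule fits all $s$ pairs, which changes the number by at most one.

Let $\mathcal P_{\mathcal F}$ be the set of distributions under which $y=f(x)$ almost surely for some $f\in\mathcal F$. Let $\mathcal P_{\mathcal F,\rho}$ be obtained from $\mathcal P_{\mathcal F}$ by flipping labels independently with probability $\rho$.

**Theorem 1.** Let $\mathcal X$ be finite and let $\mathcal F$ have star number $s$.

(a) For every $\varepsilon>0$, we have $m_{\rm MRC}(\mathcal P_{\mathcal F},\varepsilon)\le 2(5s)^{2s}$.

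(b) Every mapping with $m$ components satisfies
$$R_{\rm MRC}(\Phi,\mathcal P_{\mathcal F})\ge\tfrac12-\tfrac32\,s^{-1/(m+1)}.$$
In addition, $m_{\rm MRC}(\mathcal P_{\mathcal F},\varepsilon)\ge s-1$ for $\varepsilon<1/s$.

(c) For $0<\rho\le\varepsilon<1/2$,
$$\frac{\log|\mathcal F|}{\log\big(1+\frac1{\rho(1-2\varepsilon)}\big)}-1\le m_{\rm MRC}(\mathcal P_{\mathcal F,\rho},\varepsilon)\le|\mathcal F|.$$

*Proof.* Given in Appendix B. ∎

Parts (a) and (b) give a dichotomy for a family on an arbitrary domain. If its star number is finite, one number of features achieves every positive risk on every finite subset of the domain. Otherwise, for each fixed $m$ there are finite subsets on which the best guarantee is arbitrarily close to that of random guessing. Thresholds and decision stumps are of the first kind. Intervals and halfplanes are of the second, although their VC dimensions are only 2 and 3. Part (c) shows that with label noise only finite families admit a bounded number of features.

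Both ends of the range between (a) and (b) essentially occur. At a fixed risk below $1/2$, singletons need only $O(\log s)$ features, while parities need $2^{\Omega(s)}$ (Appendix B).

The combinatorial step in (a) uses the layering of Atminas [6] for bipartite graphs without large matchings and co-matchings. Asking for a cover rather than a partition reduces his doubly exponential bound to $2^{O(s\log s)}$. Part (b) uses the standard packing argument for perturbed identity matrices; see [12]. The closest characterization is that of Edmonds, Nikolov, and Pitassi [9], who describe realizable refutation under non-interactive local privacy by a factorization norm. That norm charges for the features' magnitude, whereas (a) relies on features of very large magnitude.

## 3 Performance guarantees for linear separators

For halfspaces, Theorem 1(b) gives only a logarithmic bound at constant risk, and only for MRCs. This section first bounds the achievable risk from both sides, and then derives the number of features needed by any method.

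Let $\mathcal X$ be the unit ball of $\mathbb R^d$. Let $\mathcal P_{d,\gamma}$ be the set of distributions under which $y(\mathbf w^{\rm T}x+w_0)\ge\gamma$ almost surely, for some $\|\mathbf w\|\le1$ and $|w_0|\le1$.

### 3.1 Upper and lower risk bounds

**Theorem 2.** Let $0<\gamma\le1$ and let $k\ge1$ be an integer. The mapping formed by the $2\binom{d+k}{k}$ products of a label indicator and a monomial of degree at most $k$ satisfies
$$R_{\rm MRC}(\Phi,\mathcal P_{d,\gamma})\le\frac1{1+\cosh(k\sqrt\gamma)}.\tag{2}$$
For each $\xi\in(0,1)$, some mapping with at most $d\,C^k\xi^{-3}$ components satisfies (2) with $\xi$ added to the right side.

*Proof.* Given in Appendix C. ∎

The use of Chebyshev polynomials for one-sided approximation is known from [13, 14]. The next result shows that no choice of features substantially improves on them. Its parameters are an integer $N\ge2$ and a number $\theta\in(0,1/25]$, from which we define
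$$k=\lceil2N\theta^{-5}\rceil,\qquad\eta=\theta^{N/10},\qquad L=\cosh(15k\sqrt\gamma).\tag{3}$$

**Theorem 3.** Suppose that $N\le d-2$, $0<\gamma\le\theta^2/9$, and $\eta\le1/20$. Let $\Phi$ be any mapping with $m+1\le1/\eta$.

(a) There are $\mathrm p,\mathrm p'\in\mathcal P_{d,\gamma}$ with $\mathbb E_{\mathrm p}\Phi=\mathbb E_{\mathrm p'}\Phi$ such that every rule satisfies
$$\ell(\mathrm h,\mathrm p)+\ell(\mathrm h,\mathrm p')\ge\frac{1-4\eta}{L}.$$
Hence $R_{\rm any}(\Phi,\mathcal P_{d,\gamma})\ge(1-4\eta)/(2L)$.

(b) There are distributions $\mathrm p_{\mathbf w}\in\mathcal P_{d,\gamma}$, indexed by $\mathbf w\in\mathbb S^N$ and not depending on $\Phi$, such that $R_\Phi(\mathrm p_{\mathbf w})\ge(1-4\eta)/(2L)$ with probability at least $1-3\eta$ for uniform $\mathbf w$.

*Proof.* Given in Appendix D. ∎

Part (b) extends the bound for MRCs to randomly drawn features, such as those in [2]. Part (a) concerns a fixed mapping. It should not be expected to extend to random ones, since random linear sketches can return samples from a distribution on a finite set [18].

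Dagan and Feldman [8] introduced pairs of separable distributions with conflicting labels and *nearly* equal expectations. Spherical averaging was used for related lower bounds in [15, 10]. Near equality is not enough here, because an arbitrarily small discrepancy in one feature can determine the labels.

Our proof removes the discrepancy in two steps. First, we downweight a small fraction of the instances so that the features become bounded and isotropic. This step uses Maronna's scatter estimator [16] in the role played by Forster's rescaling [11], and most instances keep their full weight. Second, we place the conflict at the boundary of a very small spherical cap. The features remain well conditioned outside the cap, so the discrepancy can be cancelled there without affecting separability. The result is the exact extrapolation formula of Lemma 5.

### 3.2 Tight bounds on the number of features

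**Theorem 4.** Let $d\ge4$, $0<\gamma\le10^{-4}$, and $0\le\varepsilon\le1/3$, and define
$$\Lambda=\log d+d\log\left(1+\min\left\{\frac{\log(1/\varepsilon)}{d\sqrt\gamma},\ \frac1\gamma\right\}\right).$$
Then
$$c\,\Lambda\le\log m_{\rm any}(\mathcal P_{d,\gamma},\varepsilon)\le\log m_{\rm MRC}(\mathcal P_{d,\gamma},\varepsilon)\le C\,\Lambda.$$

*Proof.* Given in Appendix E. ∎

The number of features is therefore $d^{\Theta(1)}(1/\varepsilon)^{\Theta(1/\sqrt\gamma)}$ when $d\ge\log(1/\varepsilon)/\sqrt\gamma$, and $(1/\gamma)^{\Theta(d)}$ when $d\le\gamma^{-1/4}$. Without a margin, a power of the size of the full histogram is needed.

**Corollary 1.** Let $\mathcal X=\{0,1\}^D$ with $D\ge C$. For every mapping with $m\le2^{cD}$, there are two linearly separable distributions with the same expectations such that every rule has risk at least $\frac12-2^{-cD}$ under one of them.

*Proof.* Given in Appendix E. ∎

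These results quantify the cost of removing the marginal constraint used in [3, 4]. If the true marginal is fixed, the $d+1$ features $y(x,1)$ give minimax risk zero on $\mathcal P_{d,\gamma}$. This is Chow's argument [17]: for an affine $f$, the equality $\mathbb E\{yf(x)\}=\mathbb E|f(x)|$ determines the labels wherever $f\neq0$. The results also apply to compressive learning [19] whenever one sketch of generalized moments has to serve all separable distributions.

The closest earlier lower bound is that of [8]. For each $r<1$ and $d\ge\gamma^{-2-2r/5}$, it gives $\exp(\Omega(\gamma^{-2r/5}))$ non-adaptive statistical queries. It allows randomized queries, but they must be bounded and have positive tolerance. Theorem 4 allows arbitrary features and zero tolerance, and has the optimal exponent.

For MRCs alone, a lower bound can also be deduced from the sign-rank results of Bun and Juvekar [10]. Adding two of the functions in Lemma 1 shows that, for $\varepsilon<1/3$, intersections of two rules have sign-rank at most $m+1$. This gives $2^{\Omega(d)}$ features for exponentially small margins and $2^{\Omega(\sqrt D)}$ on the cube. Corollary 1 gives $2^{\Omega(D)}$ for every method.

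## 4 Implementation of MRCs

Algorithm 1 builds the mapping of Theorem 1(a) and learns the corresponding MRC. It uses *staircases*, which are sets of the form $\{(f,x):\alpha(f)<\beta(x)\}$ with integer-valued $\alpha$ and $\beta$. It also uses the set
$$\mathcal Q_\Phi=\{q\in\operatorname{span}(1,\Phi^{(1)},\dots,\Phi^{(m)}):\ q\ge0,\ \ q(x,1)+q(x,-1)\ge1\ \ \forall x\}.$$

> **Algorithm 1. MRC learning for a family with star number $s$**
>
> **Input:** family $\mathcal F$ on a finite set, accuracy $\varepsilon\in(0,1)$, and $n$ training samples.
>
> 1. For each label $y$, use Lemma 2 to write $\{(f,x):f(x)\ne y\}$ as a union of $J=(5s)^{2s}$ possibly empty staircases $(\alpha_{y,j},\beta_{y,j})$.
> 2. Define $\Phi^{(y,j)}(x,y')=\mathbb I\{y'=y\}\,(J/\varepsilon)^{\beta_{y,j}(x)}$.
> 3. Find $q\in\mathcal Q_\Phi$ that minimizes $\frac1n\sum_iq(x_i,y_i)$.
>
> **Output:** $\mathrm h(y|x)=q(x,-y)/\big(q(x,1)+q(x,-1)\big)$.

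Step 3 is the linear program of [1] with point estimates. The bounds in [1] grow with the range of the features, so they are of no use for this mapping. The large range nevertheless has no statistical cost.

**Theorem 5.** If the training samples are drawn independently from $\mathrm p^*\in\mathcal P_{\mathcal F}$, the output of Algorithm 1 satisfies
$$\mathbb E\,\ell(\mathrm h,\mathrm p^*)\le\frac{2(5s)^{2s}+1}{n+1}+n\varepsilon.$$

*Proof.* Given in Appendix F. ∎

Since $\varepsilon$ does not affect the number of features, one can take $\varepsilon=n^{-2}$. The cost is arithmetic precision.

## 5 Conclusion

On noiseless data, a bounded number of expectations can replace a family of rules exactly when the family has finite star number. For linear separators in high dimensions, the number of expectations needed is exponential in $1/\sqrt\gamma$. This cost is not caused by the minimax criterion or by estimation error, because every method with exact expectations of a fixed mapping pays it. Obtaining performance guarantees with fewer features requires additional information, such as the instances' marginal or features chosen from the data.

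We have not optimized the constants in the exponents, which are large. Theorem 4 does not cover dimensions two and three. The extension of Theorem 1(a) to more than two labels remains open, as does the gap between $2^{\Omega(s)}$ and $2^{O(s\log s)}$.

## Broader Impact

This work is theoretical. It may help designers of systems that learn from aggregated statistics to judge what those statistics can certify.

# Appendices

## A Auxiliary lemmas

**Lemma 1.** For every $q\in\mathcal Q_\Phi$, we have $R_\Phi(\mathrm p)\le\mathbb E_{\mathrm p}q$. Conversely, suppose that $\mathcal X$ is finite and $R_\Phi\le\varepsilon$ on the convex hull of finitely many distributions $\mathrm p_i$. Then a single $q\in\mathcal Q_\Phi$ satisfies $\mathbb E_{\mathrm p_i}q\le\varepsilon$ for all $i$.

*Proof.* The rule $\mathrm h(y|x)=q(x,-y)/(q(x,1)+q(x,-1))$ satisfies $1-\mathrm h(y|x)\le q(x,y)$. Since $\mathbb E_{\mathrm p}q$ depends only on $\mathbb E_{\mathrm p}\Phi$, the first claim follows.

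For finite $\mathcal X$, Theorem 1 of [1] with point estimates states that $R_\Phi(\mathrm p)$ is the minimum of $\mathbb E_{\mathrm p}q$ over affine combinations $q$ of the features with $\sum_y(1-q(x,y))_+\le1$ for all $x$. For two labels, this constraint defines $\mathcal Q_\Phi$. The minimax theorem shows that the maximum of $R_\Phi$ over the convex hull equals $\inf_{q\in\mathcal Q_\Phi}\max_i\mathbb E_{\mathrm p_i}q$. The infimum is attained because it is a feasible linear program bounded below. ∎

A *staircase of a finite 0-1 matrix* $\mathbf M$ is a set of entries $\{(i,j):\alpha(i)<\beta(j)\}$ on which $\mathbf M$ equals one. Only the order of the values of $\alpha$ and $\beta$ matters, so they can be taken to be integers. Let $\chi(\mathbf M)$ be the least number of staircases that cover the ones of $\mathbf M$. Let $\iota(\mathbf M)$ and $\bar\iota(\mathbf M)$ be the largest sizes of an identity submatrix and of a complemented identity submatrix, up to permutations.

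**Lemma 2.** If $\iota(\mathbf M),\bar\iota(\mathbf M)\le s$ with $s\geq1$, then $\chi(\mathbf M)\le(5s)^{2s}$.

*Proof.* We show by induction on $t$ that $\chi\le(5s)^t$ whenever $\iota,\bar\iota\le s$ and $\iota+\bar\iota\le t$. For $t=0$ there are no ones. We use two facts.

- A staircase of a submatrix is a staircase of $\mathbf M$. To see this, give the other rows a large $\alpha$ and the other columns a small $\beta$.
- Suppose that the blocks $\mathcal I_l\times\mathcal J_l$ have disjoint rows and disjoint columns, and that $\mathbf M=1$ on $\mathcal I_l\times\mathcal J_{l'}$ for $l<l'$. Then one staircase from each block can be *merged* into a single staircase that also contains all those products. To see this, add a large multiple of $l$ to both functions of block $l$.

Form a directed bipartite graph with an arc from row $i$ to column $j$ if $M_{ij}=1$, and from $j$ to $i$ otherwise. Order its strongly connected components so that all arcs between components go forward. Outside the components, the ones are exactly the entries with an earlier row and a later column. By merging, we may assume that the graph is strongly connected and has a row and a column.

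Following [6], choose a row $i_0$ with the fewest ones, and let $\mathcal L_l$ be the set of vertices at distance $l$ from it. Any arc between layers at least three apart goes backward. The ones between such layers are therefore exactly the entries whose row lies at least three layers after the column, and they form one staircase.

All other ones lie in the blocks $\mathbf B_l$ spanned by $\mathcal L_l\cup\mathcal L_{l+1}$. Blocks whose indices agree modulo 4 can be merged, in decreasing order of index. It therefore suffices to prove
$$\chi(\mathbf B_l)\le s(5s)^{t-1},\tag{4}$$
because then $\chi(\mathbf M)\le1+4s(5s)^{t-1}\le(5s)^t$. The block $\mathbf B_0$ has one row, so (4) holds for $l=0$.

Let $l\ge2$. Take a minimal set $\mathcal W\subseteq\mathcal L_{l-1}$ whose out-neighbors cover $\mathcal L_l$. By minimality, each vertex of $\mathcal W$ has an out-neighbor shared with no other vertex of $\mathcal W$. These pairs form an identity or a complemented identity, so $|\mathcal W|\le s$.

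For $w\in\mathcal W$, let $\mathcal N_w$ be its set of out-neighbors in $\mathcal L_l$, and choose $w'\in\mathcal L_{l-2}$ with an arc to $w$. There are arcs from $w'$ to $w$, from $w$ to all of $\mathcal N_w$, and from all of $\mathcal L_{l+1}$ to $w'$. If $w'$ is a row, the pair $w',w$ extends every identity in the submatrix spanned by $\mathcal N_w\cup\mathcal L_{l+1}$. If $w'$ is a column, it extends every complemented identity. In both cases this submatrix has $\iota+\bar\iota\le t-1$. At most $s$ such submatrices cover $\mathbf B_l$, which gives (4).

Let $l=1$. Each row of $\mathcal L_2$ has a zero in $\mathcal L_1$, the set of columns where $i_0$ has its ones. By the choice of $i_0$, that row has a one outside $\mathcal L_1$. Take a minimal set $\mathcal W$ of columns outside $\mathcal L_1$ that contains a one of every row of $\mathcal L_2$. As before, $|\mathcal W|\le s$.

For $w\in\mathcal W$, consider the submatrix with columns $\mathcal L_1$ and with the rows of $\mathcal L_2$ that have a one at $w$. Row $i_0$ equals one on $\mathcal L_1$ and zero at $w$, so the pair $i_0,w$ extends every complemented identity in this submatrix. Again (4) follows by induction. ∎

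**Lemma 3.** Let $\lambda$ be a probability measure, let $\mathbf v$ be a bounded measurable function into $\mathbb R^M\setminus\{0\}$, and let $\delta\in(0,1)$. There are a measurable weight $\omega$ with values in $[0,1]$, a measurable function $\mathbf u$ into $\mathbb R^r$ with $r\le M$, and a matrix $\mathbf B$ such that
$$\omega\mathbf v=\mathbf B\mathbf u\ \text{ and }\ \|\mathbf u\|^2\le4M^2/\delta\ \text{ everywhere},\qquad\lambda(\mathbf u\mathbf u^{\rm T})=\mathbf I,\qquad\lambda\{\omega<1\}\le\delta.$$

*Proof.* Let $\beta=\delta/(2M)$ and $K=4M^2/\delta$. Start with $E=\mathbb R^M$. As long as some proper subspace $E'\subset E$ has $\lambda\{\mathbf v\in E\setminus E'\}\le\beta$, replace $E$ by $E'$. After at most $M$ steps the process stops, and $\Omega=\{\mathbf v\in E\}$ has measure at least $1-\delta/2$. Identify $E$ with $\mathbb R^r$, where $r\ge1$.

Every unit vector $\mathbf e\in E$ now has $\lambda(\Omega\cap\{\mathbf e^{\rm T}\mathbf v\ne0\})>\beta$. Since $\mathbf v$ is bounded and the unit sphere is compact, there is $\kappa_0>0$ with $\lambda(\Omega\cap\{|\mathbf e^{\rm T}\mathbf v|\ge\kappa_0\})\ge\beta$ for all such $\mathbf e$.

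Let $\varphi(t)=t$ for $0\le t\le K$ and $\varphi(t)=K+K\log(t/K)$ for $t>K$. For positive definite $\mathbf A$, define
$$F(\mathbf A)=\int_\Omega\varphi(\mathbf v^{\rm T}\mathbf A\mathbf v)\,d\lambda-\log\det\mathbf A.$$
If $a$ is the largest eigenvalue of $\mathbf A$, then $F(\mathbf A)\ge\beta K\log(\kappa_0^2a/K)-r\log a$. Since $\beta K=2M>r$, the eigenvalue $a$ is bounded above on each sublevel set of $F$. Since $F\ge-\log\det\mathbf A$, the determinant is bounded away from zero there. Thus $F$ has a minimizer $\mathbf A$, at which
$$\int_\Omega\varphi'(\mathbf v^{\rm T}\mathbf A\mathbf v)\,\mathbf v\mathbf v^{\rm T}d\lambda=\mathbf A^{-1}.$$

On $\Omega$, set $\omega=\varphi'(\mathbf v^{\rm T}\mathbf A\mathbf v)^{1/2}$ and $\mathbf u=\omega\mathbf A^{1/2}\mathbf v$. Elsewhere set both to zero. Let $\mathbf B$ be $\mathbf A^{-1/2}$ followed by the inclusion of $E$ in $\mathbb R^M$. Then $\lambda(\mathbf u\mathbf u^{\rm T})=\mathbf I$, and $\|\mathbf u\|^2=\min\{\mathbf v^{\rm T}\mathbf A\mathbf v,K\}$ on $\Omega$. Points of $\Omega$ with $\omega<1$ have $\|\mathbf u\|^2=K$, so their measure is at most $r/K\le\delta/2$. ∎

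From now on, $\lambda$ is the uniform distribution on $\mathbb S^N$, and $\lambda_{\mathbf w,t}$ is the uniform distribution on the slice $\{x\in\mathbb S^N:\mathbf w^{\rm T}x=t\}$. The average of $\lambda_{\mathbf w,t}$ over uniform $\mathbf w$ is $\lambda$.

We use the following classical facts [22]. The operator that sends $g$ to the function $\mathbf w\mapsto\lambda_{\mathbf w,t}(g)$ is a contraction on $L^2(\lambda)$. It multiplies spherical harmonics of degree $j$ by the degree-$j$ polynomial
$$P_j(t)=\mathbb E\big(t+\mathrm i\sqrt{1-t^2}\,\xi\big)^j,$$
where $\xi$ is one coordinate of a uniform point of $\mathbb S^{N-1}$.

**Lemma 4.** (a) If $\xi$ is one coordinate of a uniform point of $\mathbb S^l$, with $l\ge1$, then $\mathbb P\{1-\xi^2\le u^2\}\le u^l$ for $u\in[0,1]$.

(b) With the parameters in (3), $|P_j(t)|\le2\eta^5$ whenever $j\ge k$ and $1-t^2\ge\theta^2$.

*Proof.* The density of $\sqrt{1-\xi^2}$ is proportional to $z^{l-1}(1-z^2)^{-1/2}$. Its second factor is increasing, so rescaling the integral from $[0,u]$ to $[0,1]$ proves (a).

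For (b), we have $|P_j(t)|\le\mathbb E\big(1-(1-t^2)(1-\xi^2)\big)^{j/2}$. Split the expectation according to whether $1-\xi^2\le\theta^2$. By (a),
$$|P_j(t)|\le\theta^{N-1}+e^{-k\theta^4/2}\le\theta^{N-1}+e^{-N/\theta}\le2\theta^{N/2}=2\eta^5.\qquad∎$$

The next lemma is the main step of the lower bound. For arbitrary functions, it expresses their integrals over almost all of a slice exactly through their values on one side of a nearby slice.

**Lemma 5.** Take the parameters in (3), with $\eta\le1/20$. Let $0<b<a<1$ satisfy
$$1-a^2\ge\theta^2,\qquad1-b^2\le\theta,\qquad a-b\le25\gamma.\tag{5}$$
There are measures $\bar\nu_{\mathbf w}$ on $\mathcal H_{\mathbf w}=\{x\in\mathbb S^N:\mathbf w^{\rm T}x\le b\}$, of mass at most $(1+\eta)L$, with the following property.

Let $\mathbf v:\mathbb S^N\to\mathbb R^M\setminus\{0\}$ be bounded and Borel, with $M\le1/\eta$. With probability at least $1-3\eta$ over uniform $\mathbf w$, there are a measure $\pi$ and a signed measure $\nu$ such that
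$$\begin{gathered}\pi(\mathbf v)=\nu(\mathbf v),\qquad0\le\pi\le\lambda_{\mathbf w,a},\qquad\|\pi\|\ge1-\eta,\\|\nu|\le\bar\nu_{\mathbf w},\qquad\|\nu-\lambda_{\mathbf w,b}\|\le(1+2\eta)L-1.\end{gathered}\tag{6}$$

*Proof.* *Step 1: extrapolation of polynomials.* Let $t_i=b(1+\cos(i\pi/k))/2$ for $i=0,\dots,k$, so that $t_0=b$. Let $\sigma_i$ be the value at $a$ of the $i$-th Lagrange polynomial for these nodes. Then $g(a)=\sum_i\sigma_ig(t_i)$ for every polynomial $g$ of degree at most $k$. The sign of $\sigma_i$ is $(-1)^i$, and $\sigma_0\ge1$.

Take $g(t)=T_k(2t/b-1)$. Since $b\ge1/2$ and $1+z\le\cosh\sqrt{2z}$,
$$\sum_i|\sigma_i|=T_k\Big(1+\frac{2(a-b)}b\Big)\le T_k(1+100\gamma)\le\cosh(k\sqrt{200\gamma})\le L.$$
Define
$$\sigma_{\mathbf w}=\sum_i\sigma_i\lambda_{\mathbf w,t_i},\qquad\bar\nu_{\mathbf w}=\sum_i|\sigma_i|\lambda_{\mathbf w,t_i}+L\eta\,\lambda|_{\mathcal H_{\mathbf w}}.$$
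Since $\sigma_0\ge1$, we have $\|\sigma_{\mathbf w}-\lambda_{\mathbf w,b}\|\le L-1$.

*Step 2: approximate extrapolation of the weighted features.* Apply Lemma 3 with $\delta=\eta^2$ to obtain $\omega$, $\mathbf u$, and $\mathbf B$, with $\|\mathbf u\|\le2\eta^{-2}$. Let
$$\mathbf e(\mathbf w)=\lambda_{\mathbf w,a}(\mathbf u)-\sigma_{\mathbf w}(\mathbf u).$$
The operator that sends a component of $\mathbf u$ to the same component of $\mathbf e$ has eigenvalues $P_j(a)-\sum_i\sigma_iP_j(t_i)$. They vanish for $j\le k$. For $j>k$, Lemma 4(b) bounds their absolute values by $2(1+L)\eta^5\le4L\eta^5$.

There are at most $1/\eta$ components of $\mathbf u$, each of norm one in $L^2(\lambda)$. Hence $\mathbb E\|\mathbf e(\mathbf w)\|^2\le16L^2\eta^9$. In addition, $\mathbb E\,\lambda_{\mathbf w,t}(1-\omega)\le\eta^2$ for every $t$. By Markov's inequality, with probability at least $1-3\eta$,
$$\|\mathbf e(\mathbf w)\|\le4L\eta^4,\qquad\lambda_{\mathbf w,a}(1-\omega)\le\eta,\qquad\lambda_{\mathbf w,b}(1-\omega)\le\eta.\tag{7}$$

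*Step 3: exact correction.* Fix $\mathbf w$ satisfying (7). By Lemma 4(a), the complement of $\mathcal H_{\mathbf w}$ has measure at most $\theta^{N/2}=\eta^5$. Therefore all eigenvalues of
$$\mathbf G=\int_{\mathcal H_{\mathbf w}}\mathbf u\mathbf u^{\rm T}d\lambda$$
are at least $1-4\eta^{-4}\eta^5\ge1/2$. Define
$$\psi(x)=\mathbb I\{x\in\mathcal H_{\mathbf w}\}\,\mathbf u(x)^{\rm T}\mathbf G^{-1}\mathbf e(\mathbf w).$$
Then $\lambda(\psi\mathbf u)=\mathbf e(\mathbf w)$ and $|\psi|\le16L\eta^2\le L\eta$. It follows that $\lambda_{\mathbf w,a}(\mathbf u)=(\sigma_{\mathbf w}+\psi\lambda)(\mathbf u)$. Multiplying by $\mathbf B$ gives $\pi(\mathbf v)=\nu(\mathbf v)$ for
$$\pi=\omega\,\lambda_{\mathbf w,a},\qquad\nu=\omega\,(\sigma_{\mathbf w}+\psi\lambda).$$
The claims about $\pi$ and $|\nu|$ follow from $0\le\omega\le1$ and (7). Finally,
$$\|\nu-\lambda_{\mathbf w,b}\|\le\|\sigma_{\mathbf w}-\lambda_{\mathbf w,b}\|+\lambda_{\mathbf w,b}(1-\omega)+L\eta\le(1+2\eta)L-1.\qquad∎$$

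## B Proof of Theorem 1

**(a)** We may assume $\varepsilon<1$. For each label $y$, consider the matrix with entries $\mathbb I\{f(x)\ne y\}$. An identity submatrix satisfies (1) with all labels equal to $y$, and a complemented identity satisfies it with all labels equal to $-y$. By Lemma 2, the ones of this matrix are covered by $J=(5s)^{2s}$ staircases.

Take the $2J$ features in Algorithm 1. For $f\in\mathcal F$, their span contains the nonnegative function
$$q_f(x,y)=\sum_{j=1}^J(J/\varepsilon)^{\beta_{y,j}(x)-\alpha_{y,j}(f)-1}.$$
If $f(x)\ne y$, some exponent is nonnegative, so $q_f(x,y)\ge1$. If $f(x)=y$, every exponent is at most $-1$, so $q_f(x,y)\le\varepsilon$. Hence $q_f\in\mathcal Q_\Phi$, and Lemma 1 gives $R_\Phi(\mathrm p)\le\varepsilon$ for every $\mathrm p$ labeled by $f$.

**(b)** We use the volume bound: a set in the unit ball of a normed space of dimension at most $m+1$, with pairwise distances at least $\Delta$, has at most $(1+2/\Delta)^{m+1}$ elements.

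Suppose that $R_{\rm MRC}(\Phi,\mathcal P_{\mathcal F})\le\varepsilon<1/2$, and take pairs and rules as in (1). Lemma 1 gives $q_i\in\mathcal Q_\Phi$ with $q_i(x,f_i(x))\le\varepsilon$ for all $x$. Hence $q_i(x_j,y_j)\le\varepsilon$ for $j\ne i$, and $q_i(x_i,y_i)\ge1-\varepsilon$.

The matrix with entries $q_i(x_j,y_j)/q_i(x_i,y_i)$ has rank at most $m+1$, unit diagonal, and other entries in $[0,\varepsilon/(1-\varepsilon)]$. In the maximum norm, its rows have norm one and pairwise distances at least $1-2\varepsilon$. Thus $s\le(3/(1-2\varepsilon))^{m+1}$, which is the first claim. If $s\geq 2$ and $\varepsilon<1/s$, the matrix is strictly diagonally dominant, so $s\le m+1$.

**(c)** For the upper bound, use the features $\mathbb I\{f(x)\ne y\}$ for $f\in\mathcal F$. For the lower bound, Lemma 1 gives functions $q_f\in\mathcal Q_\Phi$ with
$$(1-\rho)q_f(x,f(x))+\rho\,q_f(x,-f(x))\le\varepsilon\quad\text{for all }x.$$
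In particular, $0\le q_f\le1/(2\rho)$. If $f'(x)\ne f(x)$, the same inequality for $f'$ and the definition of $\mathcal Q_\Phi$ give
$$(1-\rho)q_{f'}(x,f(x))+\rho\,q_{f'}(x,-f(x))\ge1-\varepsilon.$$
Therefore $\|q_f-q_{f'}\|_\infty\ge1-2\varepsilon$, and the volume bound completes the proof. ∎

**The two examples.** Singletons on $\{1,\dots,s\}$ have star number $s$. For the singleton at $i$, take $q(x,1)=(x-i)^2$. By the Johnson–Lindenstrauss lemma, stated in Appendix C, a space of dimension $O(\varepsilon^{-2}\log s)$ approximates every function $\mathbb I\{x=i\}$ within $\varepsilon/2$. Adding $\varepsilon/2$ to the approximation gives a suitable $q(x,-1)$.

Parities on $\{0,1\}^D$ have $s\le D+1$, because the parities $f_1f_i$ for $i\geq2$ in (1) are linearly independent over $\mathbb F_2$. For $\varepsilon<1/2$, the functions given by Lemma 1 satisfy $\operatorname{sign}(q_f(x,-1)-q_f(x,1))=f(x)$. These differences form a matrix of rank at most $m$. Any matrix with the signs of the $2^D\times2^D$ Hadamard matrix has rank at least $2^{D/2}$ [11], so $m\ge2^{D/2}$.

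## C Proof of Theorem 2

For $t\in[-2,2]$, define
$$g(t)=\frac{1+T_k(1+\gamma-t)}{2\big(1+T_k(1+\gamma)\big)}.$$
The argument of $T_k$ is at least $-1$, so $g\ge0$. For $t\in[0,2]$ we have $T_k'(1+\gamma+t)\ge|T_k'(1+\gamma-t)|$. Thus $g(t)+g(-t)$ is nondecreasing on $[0,2]$, and is at least $2g(0)=1$.

It follows that $q(x,y)=g(y(\mathbf w^{\rm T}x+w_0))$ belongs to $\mathcal Q_\Phi$ for the polynomial mapping. For $t\in[\gamma,2]$,
$$g(t)\le\frac1{1+T_k(1+\gamma)}\le\frac1{1+\cosh(k\sqrt\gamma)},$$
because $\cosh\sqrt\gamma\le1+\gamma$. Lemma 1 now gives (2).

For the second claim we use the Johnson–Lindenstrauss lemma [21] in the following form. Given $H\geq2$ vectors of norm at most $B\geq1$, a linear map into dimension $O(B^4\xi^{-2}\log H)$ preserves all their inner products within $\xi/4$.

Write $g(t)=\sum_jg_jt^j$. The Chebyshev recurrence gives $\sum_j|g_j|\le C^k$. For $\mathbf a,\mathbf z$ in the ball of radius $\sqrt2$ in $\mathbb R^{d+1}$,
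$$g(\mathbf a^{\rm T}\mathbf z)=\langle\Psi_1(\mathbf a),\Psi_2(\mathbf z)\rangle,\qquad\Psi_1(\mathbf a)=\bigoplus_{j\le k}g_j\mathbf a^{\otimes j},\quad\Psi_2(\mathbf z)=\bigoplus_{j\le k}\mathbf z^{\otimes j}.$$
Both vectors have norm at most $C^k$, and $g(\mathbf a^{\rm T}\mathbf z)$ is $C^k$-Lipschitz in each argument.

Take a net of this ball with mesh $\xi/(8C^k)$ and logarithmic size $O(d(k+\log(1/\xi)))$. Let $[\cdot]$ denote rounding to the net, and let $\Pi$ be a Johnson–Lindenstrauss map for the images of the net under $\Psi_1$ and $\Psi_2$. Use as features the components of $\Pi\Psi_2([(x,1)])$ multiplied by the two label indicators. After enlarging $C$, there are at most $dC^k\xi^{-3}$ of them.

Their span contains
$$\tilde q(x,y)=\big\langle\Pi\Psi_1([y(\mathbf w,w_0)]),\ \Pi\Psi_2([(x,1)])\big\rangle,$$
and $|\tilde q-q|\le\xi/2$. Hence $q\le\tilde q+\xi/2\le q+\xi$, and Lemma 1 applies to $\tilde q+\xi/2$. ∎

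## D Proof of Theorem 3

**(a)** We work on $\mathbb S^{N+1}\subset\mathbb R^{N+2}\subseteq\mathbb R^d$. Let $z=(z_1,z_2)$ be the first two coordinates of a point. The points above a given $z$ in the open unit disc form a sphere, whose uniform distribution we denote by $\lambda_z$.

*Step 1: two separators.* Let $z_0=\sqrt{1-2\theta^2}$. For $j,y\in\{-1,1\}$, define
$$A_j=(0,\ z_0+3j\gamma),\qquad Z_y=(6y\gamma,\ z_0-6\gamma),\qquad f_j(z)=\frac{2z_1+j(z_2-z_0)}{\sqrt5}.$$
Each $f_j$ has a unit weight vector and an offset of absolute value at most one. We have $f_i(A_j)=3ij\gamma/\sqrt5$. Thus $f_1$ gives $A_j$ the label $j$ and $f_{-1}$ gives it the label $-j$, both with margin at least $\gamma$.

Consider the chord through $A_j$ and $Z_y$, which has direction $Z_y-A_j=3\gamma(2y,-2-j)$. Both $yf_1$ and $yf_{-1}$ increase in this direction, and both are at least $6\gamma/\sqrt5$ at $Z_y$. Hence both separators assign label $y$, with margin at least $\gamma$, to the part of the chord from $Z_y$ onward.

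*Step 2: four auxiliary spheres.* The chord is at distance at most $2/\sqrt5$ from the origin, so its half-length $l$ satisfies $1/5\le l^2\le1$. The points above it form an $N$-dimensional sphere $\Sigma_{j,y}$ of radius $l$, which we identify with $\mathbb S^N$.

Let $\mathbf w_{j,y}$ be the unit vector pointing from $Z_y$ to $A_j$. The points above a point $z$ of the chord form the slice of $\Sigma_{j,y}$ in direction $\mathbf w_{j,y}$ at level $t=\mathbf w_{j,y}^{\rm T}z/l$, and
$$1-t^2=(1-\|z\|^2)/l^2.$$
Let $a$ and $b$ be the levels of $A_j$ and $Z_y$, and note that $a>0$. Since $\big|\|A_j\|^2-z_0^2\big|\le9\gamma\le\theta^2$,
$$\theta^2\le1-a^2\le15\theta^2,\qquad0<a-b\le3\sqrt{65}\,\gamma\le25\gamma.$$
It follows that $b>0$ and $1-b^2\le15\theta^2+50\gamma\le\theta$. Thus (5) holds.

*Step 3: one rotation for all four spheres.* For an orthogonal map $\mathbf U$ of $\mathbb R^{N+2}$, let $\mathbf v_{\mathbf U,y}(x)=(1,\Phi(\mathbf Ux,y))$. Let $\mathcal E_{j,y}$ be the set of maps $\mathbf U$ for which measures satisfying (6) exist on $\Sigma_{j,y}$, for the function $\mathbf v_{\mathbf U,y}$ and the direction $\mathbf w_{j,y}$. The conditions in (6) define a Borel set of triples $(\mathbf U,\pi,\nu)$. Its projection $\mathcal E_{j,y}$ is analytic, and hence measurable for the completed Haar measure.

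Let $\mathbf O$ be uniform in the group of orthogonal maps that fix the normal vector of the hyperplane containing $\Sigma_{j,y}$. This group acts on $\Sigma_{j,y}$ as its full orthogonal group, so $\mathbf O\mathbf w_{j,y}$ is a uniform direction. For fixed $\mathbf U$, apply Lemma 5 to $\mathbf v_{\mathbf U,y}$ in this direction, and transport the resulting measures by $\mathbf O^{-1}$. This shows that $\mathbf U\mathbf O\in\mathcal E_{j,y}$ with probability at least $1-3\eta$.

By invariance, each $\mathcal E_{j,y}$ has Haar measure at least $1-3\eta$. Since $12\eta<1$, some $\mathbf U$ belongs to all four sets. The class $\mathcal P_{d,\gamma}$ is invariant under orthogonal maps, so we may take $\mathbf U$ to be the identity. Denote the corresponding measures by $\pi_{j,y}$ and $\nu_{j,y}$.

*Step 4: the two distributions.* Define a signed measure on $\mathcal X\times\mathcal Y$ by
$$\zeta=\sum_{j,y}jy\,(\pi_{j,y}-\nu_{j,y})\otimes\delta_y.$$
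By (6), $\zeta(1)=0$ and $\zeta(\Phi)=0$. Its positive and negative parts therefore have the same mass $W$, and $\mathrm p=\zeta_+/W$ and $\mathrm p'=\zeta_-/W$ have the same feature expectations.

Above $A_j$, the measure $\zeta_+$ equals $\pi_{j,j}\otimes\delta_j$ and the measure $\zeta_-$ equals $\pi_{j,-j}\otimes\delta_{-j}$. In particular, $W>0$. The rest of $\zeta$ comes from the measures $\nu_{j,y}\otimes\delta_y$, which are carried by pairs that both separators classify with margin $\gamma$. By Step 1, $f_1$ separates $\mathrm p$ and $f_{-1}$ separates $\mathrm p'$, so both belong to $\mathcal P_{d,\gamma}$.

Both $\nu_{1,y}$ and $\nu_{-1,y}$ are within $(1+2\eta)L-1$ of the same measure $\lambda_{Z_y}$, and they enter $\zeta$ with opposite signs. Hence
$$2W=\|\zeta\|\le4+4\big((1+2\eta)L-1\big)=4(1+2\eta)L.$$

Both $\pi_{j,1}$ and $\pi_{j,-1}$ are bounded by $\lambda_{A_j}$ and have mass at least $1-\eta$. Their minimum thus has mass at least $1-2\eta$. This common part has opposite labels under $\mathrm p$ and $\mathrm p'$, and the losses of a rule at $(x,1)$ and $(x,-1)$ add up to one. Summing over $j$,
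$$\ell(\mathrm h,\mathrm p)+\ell(\mathrm h,\mathrm p')\ge\frac{2(1-2\eta)}W\ge\frac{1-2\eta}{(1+2\eta)L}\ge\frac{1-4\eta}L.$$

**(b)** Use Lemma 5 on $\mathbb S^N\subset\mathbb R^d$ with $a=\sqrt{1-\theta^2}$ and $b=a-2\gamma$, which satisfy (5). Define
$$\mathrm p_{\mathbf w}=\big(\lambda_{\mathbf w,a}\otimes\delta_{-1}+\bar\nu_{\mathbf w}\otimes\delta_1\big)/W,\qquad W=1+\|\bar\nu_{\mathbf w}\|\le2(1+\eta)L.$$
This distribution does not depend on $\Phi$, and the function $a-\gamma-\mathbf w^{\rm T}x$ separates it with margin $\gamma$.

With probability at least $1-3\eta$, there are $\pi$ and $\nu$ satisfying (6) for $\mathbf v=(1,\Phi(\cdot,1))$. Then $\mathrm p'=\mathrm p_{\mathbf w}+(\pi-\nu)\otimes\delta_1/W$ is a probability distribution with the same feature expectations as $\mathrm p_{\mathbf w}$. It dominates $\pi\otimes(\delta_1+\delta_{-1})/W$. Every rule therefore has loss at least $(1-\eta)/W\ge(1-4\eta)/(2L)$ under $\mathrm p'$. ∎

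## E Proofs of Theorem 4 and Corollary 1

Let $\kappa=\min\{\log(1/\varepsilon)/\sqrt\gamma,\ d/\gamma\}$, which is at least $100$. Let $\Lambda_0=d\log(1+\kappa/d)$, so that $\Lambda=\log d+\Lambda_0$.

**Upper bound.** If $\kappa=d/\gamma$, partition the ball into at most $(1+4/\gamma)^d$ cells of diameter at most $\gamma$. Use the products of cell indicators and label indicators as features. Under any $\mathrm p\in\mathcal P_{d,\gamma}$ each cell has at most one label, so Lemma 1 gives $R_\Phi(\mathrm p)=0$.

Otherwise take $k=\lceil3\kappa\rceil$. The right side of (2) is then at most $2\varepsilon^3\le\varepsilon/2$.

- If $k\ge d$, the polynomial mapping has $\log m\le\log2+d\log(e(1+k/d))\le C\Lambda_0$.
- If $k<d$, use the second mapping of Theorem 2 with $\xi=\varepsilon/2\ge e^{-k}$. It has $\log m\le\log d+Ck\le C\Lambda$, because $\Lambda_0\ge\kappa\log2$.

**Lower bound $m_{\rm any}\ge d$.** This is a Borsuk–Ulam argument, as in [20]. For $\mathbf w\in\mathbb S^{d-1}$, let $\mathrm p_{\mathbf w}$ have instances uniform on $\{x\in\mathcal X:|\mathbf w^{\rm T}x|\ge\gamma\}$ and labels $\operatorname{sign}(\mathbf w^{\rm T}x)$. These distributions vary continuously in total variation, so $\mathbf w\mapsto\mathbb E_{\mathrm p_{\mathbf w}}\Phi$ is continuous.

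If $m\le d-1$, this map takes the same value at some $\mathbf w$ and $-\mathbf w$. The losses of any rule under $\mathrm p_{\mathbf w}$ and $\mathrm p_{-\mathbf w}$ add up to one, so $R_{\rm any}\ge1/2$.

**Lower bound $\log m_{\rm any}\ge c\Lambda_0$.** By the previous bound, we may assume that $\Lambda_0$ exceeds a large absolute constant. Then so does $\kappa\ge\Lambda_0$. Set
$$\kappa'=\kappa/90,\qquad N=\min\{d-2,\ \lfloor\kappa'/25^5\rfloor\}\ge2,\qquad\theta=(N/\kappa')^{1/5}\le1/25.$$
With the parameters in (3), $\log(1/\eta)=\frac N{50}\log(\kappa'/N)$. There are two cases.

- Suppose $N=d-2$. Then $\theta^2\ge\theta^5\ge90N\gamma/d\ge45\gamma$. Also $N\ge d/2$ and $1+\kappa/d\le(\kappa'/N)^2$, so $\log(1/\eta)\ge\Lambda_0/200$.
- Suppose $N<d-2$. Then $N\ge\frac23\kappa'/25^5$, so $\theta^2\ge(2/3)^{2/5}/625\ge9\gamma$. Also $\log(1/\eta)\ge c\kappa\ge c\Lambda_0$.

In both cases $\gamma\le\theta^2/9$ and $\eta\le1/20$. Moreover $k\le3\kappa'$, so $15k\sqrt\gamma\le\frac12\log(1/\varepsilon)$.

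Suppose that $m+1\le1/\eta$. For $0<\varepsilon\le1/3$, Theorem 3(a) gives
$$R_{\rm any}\ge\frac{0.8}{2\cosh\big(\frac12\log(1/\varepsilon)\big)}=\frac{0.8\sqrt\varepsilon}{1+\varepsilon}>\varepsilon.$$
For $\varepsilon=0$ it gives $R_{\rm any}>0$. Therefore $m_{\rm any}+1>1/\eta$, and $\log m_{\rm any}\ge c\Lambda_0$. Averaging the two lower bounds proves Theorem 4. ∎

**Proof of Corollary 1.** Let $B=\lfloor D/4\rfloor$ and $\gamma=2^{3-B}$. Encode a point of the unit ball of $\mathbb R^4$ with $B$ binary digits per coordinate, and set any remaining bits to zero. An affine function of the bits recovers the point within distance $2^{2-B}=\gamma/2$.

Compose the given mapping with this encoding, and apply Theorem 3(a) with $d=4$, $N=2$, and $\theta=\gamma^{1/20}$. Then $\eta=\gamma^{1/100}$, $k=\lceil4\gamma^{-1/4}\rceil$, and $L=1+O(\gamma^{1/2})$. The hypotheses hold for large $D$ and $m\le2^{cD}$.

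The images of $\mathrm p$ and $\mathrm p'$ on the cube have equal expectations. They are linearly separable because the encoding error is smaller than the margin. The two losses of any rule add up to at least $1-O(\gamma^{1/100})$, which proves the claim. ∎

## F Proof of Theorem 5

The empirical distribution belongs to $\mathcal P_{\mathcal F}$. By the proof of Theorem 1(a), the function $q$ found in Algorithm 1 satisfies $\sum_{i\le n}q(x_i,y_i)\le n\varepsilon$.

Let $(x_{n+1},y_{n+1})$ be an independent test sample, and let $\mathbf v_i=(1,\Phi(x_i,y_i))$. Among these $n+1$ vectors, choose a basis of their span with maximum volume, breaking ties uniformly at random. This is a barycentric spanner [23]: by Cramer's rule, each $\mathbf v_i$ is a combination of the basis with coefficients in $[-1,1]$.

By exchangeability, index $n+1$ belongs to the basis with probability at most $(m+1)/(n+1)$. When it does not, $q\ge0$ gives
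$$1-\mathrm h(y_{n+1}|x_{n+1})\le q(x_{n+1},y_{n+1})\le\sum_{i\le n}q(x_i,y_i)\le n\varepsilon.$$
Taking expectations and substituting $m=2(5s)^{2s}$ completes the proof. ∎
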